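# Linear-Degree Polynomial Layers for Universal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Network (GNN) can be made more expressive by raising the order of its tensors or the polynomial degree of its layers. This paper determines how much of each is needed for universality. For all $k,d\ge2$, networks of equivariant polynomial layers of order $k$ and degree $d$ are universal on $n$-node graphs with real attributes when $kd\ge Cn$, and are not universal when $kd\le cn$, where $c$ and $C$ are absolute constants. In particular, networks that store only matrices become universal at degree $\Theta(n)$. One layer of linear degree is enough if it follows layers of polylogarithmic degree, whereas a layer applied directly to the input needs degree $\Omega(n^2)$. The classical counting argument of Lovász and Müller stops at degree $\log n!$. We pass this barrier with a new lemma that isolates a point of a Boolean set using the rank of its low-degree polynomials in place of its size.

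## 1 Introduction

The expressive power of GNNs is usually measured against the Weisfeiler-Lehman (WL) hierarchy (Morris et al., 2019; Xu et al., 2019). Climbing this hierarchy means raising the tensor order, so memory grows exponentially with the level. Puny et al. (2023) proposed to grade models by the degree of the equivariant polynomials they compute. Such polynomials map matrices to matrices, so they go beyond any fixed WL level while passing only $n\times n$ arrays between layers. That work uses them as precomputed features. It closes by asking what they would achieve as layers, and which models best trade expressiveness against memory.

The goal of this paper is to find the top of the resulting hierarchy: the order and degree at which a network can approximate every continuous equivariant function of a graph. Invariant theory gives degree $O(n^4)$ for a single layer (Göbel, 1995; Thiéry, 2000). For deep networks, the counting argument of Lovász (1972) and Müller (1977) gives degree $O(n\log n)$. That argument spends one unit of degree on each bit needed to name a permutation, so it cannot give a linear bound.

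First, we prove that universality occurs when the product of order and degree is linear in $n$, and not before (Theorem 2.2). One end of this trade-off is the WL regime, with constant degree and linear order. The other end is a second-order network of linear degree.

As a second contribution, we show that only one layer needs high degree (Theorem 2.3), and that the low-degree layers before it cannot be omitted (Proposition 2.4).

Our third contribution is the tool behind the upper bound (Lemma 3.1). If polynomials of degree $t$ span a $1/K$ fraction of the dimensions of the functions on a Boolean set, then some point of the set is isolated at degree $3t+2\log K$.

## 2 Equivariant Polynomial Networks

A graph on $n\ge2$ nodes with $f$ features is a tensor $X\in\mathbb R^{n^2\times f}$, with node features on the diagonal. The group $S_n$ acts by relabeling nodes, and a map is *equivariant* if it commutes with this action. Logarithms are to base two, and all implied constants are absolute.

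**Definition 2.1.** A *layer of order $k$ and degree $d$* is an equivariant polynomial map $\mathbb R^{n^r\times f}\to\mathbb R^{n^s\times f'}$ of degree at most $d$, with $r,s\le k$. The model $\mathcal F_{k,d}$ consists of all compositions of such layers whose input and output have order two. Depth and numbers of channels are unrestricted. A model is *universal on $n$ nodes* if it approximates every continuous equivariant map $\mathbb R^{n^2\times f}\to\mathbb R^{n^2\times f'}$ uniformly on compact sets.

For $k=2$, the layers are spanned by the attributed basis polynomials $P_H$ of Puny et al. (2023), where $H$ has at most $d$ edges.

### 2.1 The order–degree threshold

**Theorem 2.2 (Universality threshold).** *There are constants $c,C>0$ such that, for all $n$ and all $k,d\ge2$:*

1. *if $kd\ge Cn$, then $\mathcal F_{k,d}$ is universal on $n$ nodes;*
2. *if $kd\le cn$, then it is not, even when arbitrary pointwise maps are allowed between layers.*

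The upper bound follows from a stronger statement about order two.

**Theorem 2.3 (One layer of linear degree).** *There is a constant $C$ such that the maps $\mathtt m\circ P\circ F$ are universal on $n$ nodes, where $F\in\mathcal F_{2,\,C\log^7n}$, the layer $P$ has order two and degree at most $Cn$, and $\mathtt m$ is a pointwise polynomial. One may take $\mathtt m$ to be a pointwise multilayer perceptron instead.*

*Proof idea.* The network $F$ colors pairs of nodes. We list the nodes so that each is narrowed down to few candidates by a low-degree polynomial in its colors to earlier nodes. The rank lemma turns such a list into an exact test for the listed subgraph. Some nodes cannot be listed cheaply, but they form many small blocks with the same outside connections, and a separate low-degree test handles them. The complete proof is in Appendix F.

### 2.2 Discussion

**Depth is necessary.** Without $F$, the required degree is quadratic.

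**Proposition 2.4.** *Let $n\ge4$ and $p=\lfloor n/2\rfloor$. A single layer of degree less than $p(p-1)$, followed by any pointwise map, is not universal on $n$ nodes.*

Theorem 2.2 and Proposition 2.4 are proved in Appendix G.

**Scope.** The theorems bound order and degree. They do not bound width, depth or evaluation time, and we have not optimized the constants.

## 3 Expressive Power of Polynomial Layers

This section states the tools used to prove Theorem 2.3. Their proofs are in Appendices A–E.

### 3.1 Isolating a point by rank

Let $Z\subseteq\{0,1\}^N$ be nonempty. A *literal* is a function $x_i$ or $1-x_i$. A function *isolates* $z$ in $Z$ if it equals $1$ at $z$ and $0$ on the rest of $Z$.

Split $Z$ by a nonconstant coordinate, keep the smaller side, and repeat. This isolates some point by a product of at most $\log|Z|$ literals. We call this *halving*; it is a form of the Lovász–Müller argument. The next lemma replaces $|Z|$ by a ratio.

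**Lemma 3.1 (Rank lemma).**

1. *Let $E$ be a linear space of real functions on $Z$ with $\dim E\ge|Z|/K$. Then some point of $Z$ is isolated by a product of three elements of $E$ and at most $2\log K$ literals.*
2. *Suppose the polynomials of degree at most $t$, restricted to $Z'\subseteq Z$, span a space of dimension at least $|Z|/K$. Then some point of $Z'$ is isolated in $Z$ by a polynomial of degree at most $3t+2\log K$.*

*Proof idea.* Order the leaves of a decision tree for $Z$ by flipping each internal node at random. Counting a greedy basis shows that some leaf is separated by $E$ from a random half of its sibling subtrees, with probability at least $1/K$. Three such halves can be chosen to cover all but $2\log K$ of the subtrees.

### 3.2 Colors and schedules

Fix two inputs $X,Y$ on disjoint node sets $V,V'$ of size $n$. Put $d_0=C_0\log^7n$ for a sufficiently large constant $C_0$. Give two pairs in $V^2\cup V'^2$ the same *color* if every network in $\mathcal F_{2,d_0}$ has the same output on them. We write $c(v,w)$ for the color of $(v,w)$.

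There are finitely many pairs. Hence, by taking products of affine functions of separating outputs, one network $F\in\mathcal F_{2,d_0}$ computes the exact indicators of all colors on both inputs. Appending a further layer to $F$ gives the following stability property.

> **(S)** Every equivariant polynomial of degree at most $d_0$ in the color indicators is constant on each color.

Call a property of pairs *canonical* if it depends only on the color. A property of nodes is canonical if it depends only on $c(v,v)$. The indicator of a canonical property has degree one in the color indicators.

The color $c(v,w)$ determines the input features at $(v,w)$. By (S), it also determines whether $v=w$, the colors $c(w,v)$, $c(v,v)$ and $c(w,w)$, and every number
$$\#\{u:\ c(v,u)=\gamma,\ c(u,w)=\gamma'\}.$$
So a property defined from canonical ones by counting over one intermediate node is again canonical.

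For $U\subseteq V$, the *$U$-features* of a node $w$ are the indicators $[c(u,w)=\gamma]$ for $u\in U$, together with $[c(w,w)=\gamma]$. A *$U$-polynomial* is a polynomial in these features, viewed as a function of $w\in V$.

**Definition 3.2.** A *schedule* is a sequence of distinct nodes $u_1,\dots,u_p\in V$, with a $\{u_1,\dots,u_{i-1}\}$-polynomial $g_i$ for each $i$ such that $g_i(u_i)\ne0$. If $g_i$ is nonzero at $m_i$ nodes, the *cost* of the schedule is $\sum_i(\deg g_i+\log m_i)$.

The polynomials $g_i$ are controlled only when the earlier nodes are exactly the intended ones. Even so, a schedule yields a test that is correct on every tuple of both graphs.

**Proposition 3.3.** *For a schedule of cost $\kappa$ there is a polynomial $q$ of degree at most $4\kappa+4n+2$ in the color indicators of a $p$-tuple, with the following property. On every injective tuple $w$ in $V$ or in $V'$, it equals $1$ if $c(w_i,w_j)=c(u_i,u_j)$ for all $i,j$, and $0$ otherwise.*

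### 3.3 Repetitive nodes

Some graphs, such as the empty graph, have no cheap schedule containing all their nodes. We now describe the obstruction. Define the metric
$$\operatorname{dist}(v,w)=\#\{u:\ c(u,v)\ne c(u,w)\},$$
which is a function of $c(v,w)$.

Fix a *scale* $\Delta\ge2$ and put $M=2^{10}\Delta^4$. A node $w$ is *crowded* if more than $M$ nodes lie within distance $\Delta$ of it. For crowded $w$, set
$$[w]=\{w':\operatorname{dist}(w,w')\le2\Delta\},$$
$$B(w)=\{u:\ c(u,w')=c(u,w)\text{ for at most }16\Delta^2\text{ nodes }w'\in[w]\}.$$
A node $v$ is *repetitive* if $v$ and all nodes of $B(v)$ are crowded. In that case put $Q(v)=\bigcup_{u\in B(v)}[u]$. We call $[v]$ its *class*, $B(v)$ its *block*, and $Q(v)$ its *cluster*. All these notions are canonical and apply in both $V$ and $V'$.

**Proposition 3.4.**

1. *The classes partition the crowded nodes, and each class has a single diagonal color. For crowded $w$ we have $w\in B(w)$ and $|B(w)|\le4\Delta$. If $u\notin B(w)$, then $c(u,w')=c(u,w)$ for all but at most $16\Delta^2$ nodes $w'\in[w]$.*
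2. *The blocks partition the repetitive nodes, and so do the clusters. A cluster is a union of at least two blocks, each of which meets every class of the cluster.*
3. *Let $w$ be repetitive. If $x\notin Q(w)$, then $c(x,w)$ depends only on $x$ and $[w]$. If $x\in Q(w)\setminus B(w)$, it depends only on $[x]$ and $[w]$.*

A cluster can be checked from just two of its blocks, at a degree independent of its size.

**Proposition 3.5.** *Let $\Delta\le8\log^2n$, and let $B_1,B_2$ be distinct blocks of a cluster $Q\subseteq V$. There is an expression $T_Q(\varphi)$, defined for maps $\varphi$ from $B_1\cup B_2$ to the nodes of a graph, with these properties.*

- *It is a polynomial of degree $O(\Delta^3\log\Delta)$ in the color indicators, and is unchanged when the graph and $\varphi$ are relabeled together.*
- *For every color-preserving $\varphi$ into $V$ or $V'$, it equals $1$ if $\varphi$ extends to a color-preserving bijection of $Q$ onto a cluster, and $0$ otherwise.*

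### 3.4 Locating nodes at low degree

The last tool shows that a few additional nodes locate every other node up to a small distance.

**Proposition 3.6.** *Let $\ell\ge2$ and let $R\subseteq V$ be canonical. Let $U\subseteq V$ be such that, for each $x\in V\setminus R$, some $u\in U$ satisfies $c(x,\cdot)=c(u,\cdot)$ on $R$. Then adding at most $11n/\ell$ nodes of $R$ to $U$ gives a set $U'$ with the following property.*

*For every $v\in R\setminus U'$ there is a $U'$-polynomial $g_v$ of degree $O(\log\ell)$ with $g_v(v)\ne0$, such that at most $2\ell^4$ nodes $w$ satisfy both $g_v(w)\ne0$ and $\operatorname{dist}(v,w)>2\ell^2$.*

*Proof idea.* Where the features have high rank, Lemma 3.1 applies. On the remaining nodes, every function of $c(v,\cdot)$ is linear in the features outside a small set. This holds both for a shifted distance from $v$ and for its reciprocal. Their product equals $1$ at almost all nodes far from $v$, and $0$ at $v$.

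## 4 Related Work

**Universality of Graph Models.** Maron et al. (2019b), Keriven & Peyré (2019) and Maehara & NT (2019) proved universality using tensors of high order. Maron et al. (2019a) related tensor order to WL power, and Azizian & Lelarge (2021) derived approximation results from separation power. As in these works, we pass from separation to approximation by the Stone–Weierstrass theorem. Barceló et al. (2021), Puny et al. (2023) and Zhang et al. (2024) measure expressiveness by pattern counts or polynomials. The lower bound in Theorem 2.2 is a direct consequence of the construction of Cai, Fürer & Immerman (1992). Our contribution is the matching upper bound.

**Degrees of Graph Invariants.** Thiéry (2000) studied the invariant ring of weighted graphs, and his computations suggest that its generators have quadratic degree. Grochow & Urisman (2026) compare the degree of separating invariants with subgraph counts and WL dimension. Hordan et al. (2026) give degree bounds for point clouds. The counting argument of Lovász (1972) and Müller (1977) was developed for edge reconstruction. Applied to color indicators, it gives layers of degree $O(n\log n)$, the best bound we know to follow from published work.

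**Sources of the Techniques.** The covering step in Lemma 3.1 is a variant of Talagrand's (1995) inequality on control by several points; we include an entropy proof. The colors form a coherent configuration (Weisfeiler & Leman, 1968), and $\operatorname{dist}$ is the distinguishing number of Babai (1981). The first part of Proposition 3.4 is a robust form of Deza's (1974) theorem on equidistant families. The potential in Proposition 3.6 comes from matroid partitioning (Edmonds, 1965).

## 5 Conclusions

Tensor order and polynomial degree are interchangeable resources for universality: up to constants, only their product matters, and the threshold is linear in the number of nodes. For real attributes, using polynomials as layers lowers the required degree from at least quadratic to linear.

Several questions are not settled here. We do not know the best constants, or whether the polylogarithmic layers in Theorem 2.3 can be replaced by quadratic ones. Our argument also does not show that a single layer of linear degree suffices for simple graphs, a case that Proposition 2.4 does not exclude.

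## A Proof of Lemma 3.1

**A point with many separable sets.** Split $Z$ recursively by nonconstant coordinates until only singletons remain. This gives a binary tree with leaf set $Z$. For a leaf $z$ at depth $m=m(z)$, let $T_1,\dots,T_m$ be the sibling subtrees along its path. They partition $Z\setminus\{z\}$, and for each $i$ some literal equals $1$ at $z$ and $0$ on $T_i$. Define
$$\mathcal A_z=\Big\{I\subseteq[m]:\ \text{some }g\in E\text{ has }g(z)=1\text{ and vanishes on }\bigcup_{i\in I}T_i\Big\}.$$

Order the two children of each internal node independently at random. This orders the leaves, and the predecessors of $z$ form the set $\bigcup_{i\in I}T_i$ for a uniformly random $I\subseteq[m]$.

We have $I\in\mathcal A_z$ exactly when evaluation at $z$, as a functional on $E$, is not in the span of the evaluations at its predecessors. In every ordering this holds for exactly $\dim E$ leaves. Taking expectations gives
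$$\sum_{z\in Z}|\mathcal A_z|\,2^{-m(z)}=\dim E.$$
So we may fix $z$ with $|\mathcal A_z|\ge2^m/K$.

**Covering by three sets.** We generate $I_1,I_2,I_3$, each uniform on $\mathcal A_z$, one element $i=1,\dots,m$ at a time. Let $p_{a,i}$ be the conditional probability that $i\in I_a$ given $I_a\cap[i-1]$. Couple the three decisions so that $i$ is covered with probability $\min(1,\sum_ap_{a,i})$. This can be done with consecutive arcs of a circle, and it preserves the law of each $I_a$.

The conditional probability that $i$ is uncovered is then at most $\sum_a(\frac13-p_{a,i})_+$. Let $H$ denote binary entropy. The AM–GM inequality and Pinsker's inequality give
$$\big(\tfrac13-p\big)_+\le\tfrac32\big(\tfrac12-p\big)^2\le\tfrac{3\ln2}{4}\,(1-H(p)).$$
By the chain rule, $\sum_i\mathbb E[1-H(p_{a,i})]=m-\log|\mathcal A_z|\le\log K$. The expected number of uncovered elements is therefore at most $\frac{9\ln2}{4}\log K\le2\log K$.

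Choose an outcome that meets this bound. Multiply the three functions witnessing $I_a\in\mathcal A_z$ by one literal for each uncovered $i$. The product isolates $z$, which proves part 1.

**Part 2.** Let $Z^*$ be the set of points that cannot be isolated in $Z$ at degree $3t+2\log K$, and suppose $Z'\subseteq Z^*$. Then part 1 applies to $Z^*$, with $E$ the polynomials of degree at most $t$. It isolates some point within $Z^*$ at that degree. Subtracting multiples of the isolating polynomials of the points of $Z\setminus Z^*$ isolates this point in all of $Z$, a contradiction. ∎

## B Proof of Proposition 3.3

For $i=p,p-1,\dots,1$, choose a label $\lambda_i\in[m_i]$ different from $\lambda_j$ for every $j>i$ with $g_i(u_j)\ne0$. At most $m_i-1$ labels are excluded, so this is possible.

Let $\Pi\le S_p$ be the group of label-preserving permutations. Since $\sum_{\lambda\ge1}\frac1{\lambda(\lambda+1)}=1$, the multinomial theorem gives
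$$\frac{p!}{|\Pi|}\le\prod_i\lambda_i(\lambda_i+1)\le\prod_i2m_i^2.$$

Let $Z$ be the set of color matrices of injective $p$-tuples in $V$ or $V'$, written as Boolean vectors of color indicators. Then $|Z|\le2^{n+1}p!$, and $Z$ is invariant under permutations of the positions.

For $\pi\in\Pi$, let $u^\pi$ be the tuple with $u_i$ in position $\pi(i)$. Define a polynomial $G_\pi$ on $Z$ as the product over $i$ of $g_i$, evaluated on position $\pi(i)$, with positions $\pi(1),\dots,\pi(i-1)$ in the roles of $u_1,\dots,u_{i-1}$. Its degree is at most $t=\sum_i\deg g_i$, and $G_\pi(u^\pi)\ne0$.

Suppose $G_\pi(u^\rho)\ne0$ for some $\rho\in\Pi$. We show by induction on $i$ that $\rho(i)=\pi(i)$. If the two permutations agree on $[i-1]$, then position $\pi(i)$ of $u^\rho$ holds some $u_j$ with $j\ge i$ and $\lambda_j=\lambda_i$. The $i$-th factor is $g_i(u_j)\ne0$, so the choice of labels forces $j=i$.

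Thus the polynomials of degree at most $t$ have rank at least $|\Pi|$ on the color matrices of the tuples $u^\pi$. Apply Lemma 3.1(2) with $K=2^{n+1}\prod_i2m_i^2$. It isolates one of these matrices in $Z$ at degree at most
$$3t+2(n+1)+2p+4\sum_i\log m_i\le4\kappa+4n+2.$$
Permuting the positions gives a polynomial that isolates the color matrix of $(u_1,\dots,u_p)$. ∎

## C Proof of Proposition 3.4

Let $a_w$ be the vector with coordinates $a_w(u,\gamma)=[c(u,w)=\gamma]$. Then
$$\langle a_v,a_w\rangle=n-\operatorname{dist}(v,w).\tag{1}$$
Nodes with different diagonal colors are at distance $n$. If $v$ is crowded, then $n>M>4\Delta$. So all nodes within distance $4\Delta$ of $v$ share its diagonal color and are crowded.

**A dominant color.** Let $N$ be the ball of radius $\rho$ around any node $v$. For each $w'\in N$, at most $\rho$ nodes $w$ have $c(w,w')\ne c(w,v)$. For each $w\in N$, at most $\rho$ nodes $w'$ have $c(w,w')\ne c(v,w')$. Hence at most $2\rho|N|$ pairs in $N^2$ have $c(w,v)\ne c(v,w')$. Choosing the best $w$, we obtain:
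$$\text{one color equals }c(v,w')\text{ for all but at most }2\rho\text{ nodes }w'\in N.\tag{2}$$

**Classes.** Let $v$ be crowded, and let $\gamma$ be the color given by (2) for $\rho=\Delta$. Pairs of color $\gamma$ are at distance at most $\Delta$.

Suppose $\operatorname{dist}(v,w)\le4\Delta$. More than $M-2\Delta$ nodes $w'$ have $c(v,w')=\gamma$, so one of them also has $c(w,w')=\gamma$. Hence $\operatorname{dist}(v,w)\le2\Delta$. Being at distance at most $2\Delta$ is therefore an equivalence relation on crowded nodes.

**Rare and common colors.** Let $A$ be a class, of size $m>M$. Apply (2) with $\rho=2\Delta$. The same color serves for every node of $A$, since they share a diagonal color. So the distance matrix on $A$ is a constant matrix plus a symmetric matrix with at most $4\Delta$ nonzero entries per row, each of absolute value at most $2\Delta$. The second matrix has norm at most $8\Delta^2$. By (1),
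$$\Big\|\sum_{w\in A}\xi_wa_w\Big\|^2\le8\Delta^2\|\xi\|^2\qquad\text{whenever }\sum_w\xi_w=0.$$

Fix a node $u$ and a color $\gamma$. Let $T=\{w\in A:c(u,w)=\gamma\}$ and $t=|T|$, and take $\xi=\mathbf 1_T-t/m$. Both $\|\xi\|^2$ and the $(u,\gamma)$ coordinate of $\sum_w\xi_wa_w$ equal $t(m-t)/m$. Hence $t(m-t)/m\le8\Delta^2$, and so
$$\min(t,m-t)\le16\Delta^2.$$

This proves the last claim of part 1. Clearly $w\in B(w)$. Each $u\in B(w)$ distinguishes $w$ from at least $m/2$ nodes of its class, and the distances from $w$ to its class sum to at most $2\Delta m$. So $|B(w)|\le4\Delta$, and part 1 follows.

We record two consequences. The first is immediate from part 1.

> **(R1)** If $w$ is crowded and at most $M/2$ nodes $x$ have $c(u,x)=c(u,w)$, then $u\in B(w)$.

> **(R2)** A node $x$ lies in $B(w)$ for at most $16\Delta^2$ nodes $w$ of any class $A$.

To see (R2), note that by part 1 the only alternative is that $x\in B(w)$ for all $w\in A$. Then $c(x,\cdot)$ takes more than $M/(16\Delta^2)>4\Delta$ values on $A$. Fix $w_0\in A$. Each of these values also occurs as $c(y,w_0)$ for some node $y$, and $y\in B(w_0)$ because the relation is canonical. This contradicts $|B(w_0)|\le4\Delta$.

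**Blocks and clusters.** Let $v$ be repetitive and let $u\in B(v)$. All nodes $x$ with $c(v,x)=c(v,u)$ lie in $B(v)$, so (R1) gives $v\in B(u)$.

Every $w\in[v]$ is repetitive. Membership in $Q(v)$ is canonical, so $Q(v)$ and $Q(w)$ differ in at most $\operatorname{dist}(v,w)\le2\Delta$ nodes. Both are unions of classes of size greater than $M$. Hence $Q(w)=Q(v)$.

Next let $x\in B(u)$, and suppose $x\notin B(v)$. Then more than $M/2$ nodes $w\in[v]$ have $c(x,w)=c(x,v)$. Each such $w$ has a node $u_w\in B(w)\subseteq Q(v)$ with $x\in B(u_w)$.

The set $Q(v)$ consists of at most $4\Delta$ classes, so by (R2) there are at most $64\Delta^3$ possible nodes $u_w$. Each serves at most $4\Delta$ nodes $w$, because $w\in B(u_w)$. This allows only $256\Delta^4<M/2$ nodes $w$, a contradiction.

Thus $B(u)\subseteq B(v)$, so $u$ is repetitive. By symmetry $B(u)=B(v)$, and then $Q(u)=Q(v)$. It follows that $Q(x)=Q(v)$ for every $x\in Q(v)$. A cluster has more than $M$ nodes and so contains at least two blocks. This proves part 2.

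**Colors between blocks.** The first claim of part 3 follows from part 1. For the second, let $(x,w)$ and $(x',w')$ be pairs in different blocks, with $[x]=[x']$ and $[w]=[w']$. Choose $w''\in[w]$ outside $B(x)\cup B(x')$. Part 1, together with transposition, gives
$$c(x,w)=c(x,w'')=c(x',w'')=c(x',w').$$
∎

## D Proof of Proposition 3.5

Call a cluster in $V$ or $V'$ *similar* to $Q$ if it shares a diagonal color with $Q$. Block size and number of classes are canonical. So all similar clusters have blocks of one size $\sigma\le4\Delta$ and the same number $h\le4\Delta$ of classes. A *frame* of a cluster is a tuple $r=(r_1,\dots,r_h)$ with one node from each of its classes.

A *type* $\tau$ consists of the color matrix of an enumerated block of size $\sigma$, together with a map $[\sigma]\to[h]$, also written $\tau$. Let $z_\tau(r)$ count the tuples $(b_1,\dots,b_\sigma)$ that have this color matrix and satisfy $b_i\in[r_{\tau(i)}]$ for all $i$. Each such tuple enumerates a block. The count $z_\tau(r)$ is a polynomial of degree $\sigma^2+\sigma$ in the color indicators.

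**The counts take two values.** For a repetitive node $v$, count the pairs $(b,b')$ of tuples such that $b$ enumerates $B(v)$, the tuple $b'$ has the same color matrix, and $b'_i\in[b_i]$ for all $i$. This count is an equivariant polynomial of degree $O(\sigma^2)$, so by (S) it depends only on $c(v,v)$. It equals $\sigma!\,z_\tau(r)$, where $r$ is a frame of $Q(v)$ and $\tau$ is the type of any enumeration of $B(v)$ in that frame.

Every block of a cluster contains every diagonal color of that cluster. Hence all nonzero values $z_\tau(r)$, over all frames of similar clusters, equal one number $\mu$. So $z(r)=(z_\tau(r)/\mu)_\tau$ is a Boolean vector.

**Similar clusters have the same vectors.** The vector $z(r)$ depends only on the order in which $r$ lists the classes, and changing this order permutes its coordinates. So the frames of a cluster $Q'$ give a single $S_h$-orbit $\mathcal O(Q')$.

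Suppose that $Q'$ is similar to $Q$ and $\mathcal O(Q')\ne\mathcal O(Q)$. The two orbits are then disjoint. Halving isolates a point of their union by at most $\log(2\,h!)$ literals. Sum this product over all frames of $Q(v)$; the condition of being such a frame has degree at most $h^2$.

The sum is an equivariant polynomial of degree $O(\Delta^3\log\Delta)\le d_0$. It is positive for $v$ in one of the two clusters and zero for $v$ in the other. This contradicts (S).

**The test.** Fix a frame $r$ of $Q$ inside $B_1$. Halving isolates some point of $\mathcal O(Q)$ by at most $\log h!$ literals. By symmetry, $z(r)$ can be isolated in the same way. Let $T_Q(\varphi)$ be this product of literals, evaluated at $z(\varphi(r))$. Its degree is $O(\Delta^3\log\Delta)$.

Let $\varphi$ preserve colors. Then $\varphi(B_1)$ and $\varphi(B_2)$ are distinct blocks of a similar cluster $Q'$, and $\varphi(r)$ is a frame of $Q'$. So $T_Q(\varphi)$ is the indicator of $z(\varphi(r))=z(r)$. This equality certainly holds if $\varphi$ extends to $Q$.

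Conversely, suppose it holds. Then $Q$ and $Q'$ have equally many blocks of each type. Match their blocks by color-preserving bijections that send $[r_i]$ into $[\varphi(r_i)]$, using $\varphi$ itself on $B_1$ and $B_2$.

By Proposition 3.4(3), colors between different blocks depend only on the classes. Every ordered pair of classes occurs between $B_1$ and $B_2$, where $\varphi$ preserves colors. So the combined bijection preserves all colors. ∎

## E Proof of Proposition 3.6

Put $k=\ell^4$ (in this appendix $k$ is not a tensor order). A *form* is a linear combination of $U$-features; constants are forms. For $S\subseteq R$, let $r_U(S)$ be the dimension of the space of forms restricted to $S$. This is a matroid rank function, so
$$f_{k,U}(S)=|R\setminus S|+k\,r_U(S)$$
is submodular. Its minimum $\Phi(U)$ lies in $[0,n]$.

While some $u\in R$ has $\Phi(U\cup\{u\})\ge\Phi(U)+\ell$, add $u$ to $U$. This adds at most $n/\ell$ nodes. From now on $U$ denotes the resulting set. Let $W\subseteq R$ minimize $f_{2k,U}$, and put $r=r_U(W)$. Comparison with the empty set gives $r\le n/(2k)$.

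**Step 1: nodes outside $W$.** Let $E$ be the space of forms vanishing on $W$. For $T\subseteq R\setminus W$, minimality of $W$ gives
$$\dim E|_T=r_U(W\cup T)-r_U(W)\ge|T|/(2k).$$
In particular, at most $2k$ nodes of $R\setminus W$ share a feature vector.

Apply Lemma 3.1(1) to the set of distinct feature vectors of $R\setminus W$, remove the isolated vector, and repeat. This produces a triangular family of polynomials of degree at most $3+2\log(2k)$, all vanishing on $W$. As functions on $R$, their span contains the indicator of each of these feature vectors.

The indicator of $R$ is a form. Multiplying by it gives the required $g_v$ for each $v\in R\setminus W$. In the same way, any quadratic polynomial can be made to vanish outside $W$, without changing it on $W$, at total degree $O(\log\ell)$. It remains to find, for $v\in W$, a quadratic polynomial with the required behavior on $W$. We may assume $W\ne\emptyset$, so $r\ge1$.

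**Step 2: forms up to small exceptions.** We claim that each $u\in V$ has a set $D_u\subseteq W$ with $|D_u|<2\ell$, such that every function of $c(u,\cdot)$ agrees with a form on $W\setminus D_u$. For $u\notin R$, the hypothesis gives this with $D_u=\emptyset$.

For $u\in R$, let $S$ minimize $f_{k,U\cup\{u\}}$. Then
$$\Phi(U)\le f_{k,U}(S)\le f_{k,U\cup\{u\}}(S)<\Phi(U)+\ell.$$
Since $\ell\le k$, adding $u$ does not raise the rank of $S$. So every function of $c(u,\cdot)$ agrees with a form on $S$.

Put $D_u=W\setminus S$ and $e=r_U(W)-r_U(W\cap S)$. By submodularity,
$$|D_u|-ke=f_{k,U}(W\cap S)-f_{k,U}(W)\le f_{k,U}(S)-f_{k,U}(W\cup S)<\ell.$$
Minimality of $W$ gives $|D_u|\ge2ke$. Hence $|D_u|<2\ell$.

**Step 3: values on the diagonal.** For each $u$ and $\gamma$, choose a form $\beta_{u,\gamma}$ that agrees with $[c(u,\cdot)=\gamma]$ on $W\setminus D_u$. For $w\in W$, define vectors $b_w$ and $s_w$ by
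$$b_w(u,\gamma)=\beta_{u,\gamma}(w),\qquad s_w=a_w-b_w,$$
where $a_w$ is as in (1). The vectors $b_w$ span a space of dimension at most $r$, and $s_w(u,\gamma)=0$ unless $w\in D_u$.

For $v\in W$, choose a form $\phi_v$ that agrees with $\operatorname{dist}(v,\cdot)$ on $W\setminus D_v$. Consider the following matrix on $W\times W$, whose second expression comes from (1):
$$N(v,w)=\phi_v(w)-\operatorname{dist}(v,w)-\langle s_v,s_w\rangle=\phi_v(w)-n+\langle b_v,a_w\rangle+\langle s_v,b_w\rangle.$$
The second expression shows that $\operatorname{rank}N\le3r+1\le2n/k$. The first shows that $N(v,w)=0$ unless $w\in D_v$ or some $D_u$ contains both $v$ and $w$.

Call $v$ *busy* if it lies in more than $\ell^2$ of the sets $D_u$. There are at most $2n/\ell$ busy nodes. The row of $N$ at any other node has at most $4\ell^3$ nonzero entries. A basis chosen among these rows covers all of their supports. So at most $4\ell^3\cdot2n/k=8n/\ell$ non-busy nodes have $N(v,v)\ne0$.

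Add these nodes and the busy nodes to $U$, obtaining $U'$. In total we have added at most $11n/\ell$ nodes. Every $v\in W\setminus U'$ is non-busy and satisfies
$$\phi_v(v)=\|s_v\|^2.\tag{3}$$

**Step 4: a quadratic polynomial.** Fix $v\in W\setminus U'$.

Suppose first that, for some $u$, the vector $(\beta_{u,\gamma}(v))_\gamma$ is not a standard basis vector. Then one of the polynomials $\beta_{u,\gamma}(1-\beta_{u,\gamma})$ or $1-\sum_\gamma\beta_{u,\gamma}$ is nonzero at $v$. It vanishes on $W\setminus D_u$, as required.

Otherwise each $u$ with $v\in D_u$ contributes at most $2$ to $\|s_v\|^2$. By (3), the number $\theta=\phi_v(v)$ is at most $2\ell^2$. By Step 2, some form $\psi$ equals $1/(\operatorname{dist}(v,w)-\theta)$ at all $w\in W\setminus D_v$ with $\operatorname{dist}(v,w)>2\ell^2$. The polynomial
$$1-(\phi_v-\theta)\,\psi$$
vanishes at all these nodes and equals $1$ at $v$. ∎

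## F Proof of Theorem 2.3

The scalar functions $(X,a,b)\mapsto\mathtt m\big(P(F(X))_{ab}\big)$ form an algebra containing the constants, since channels can be concatenated. They are invariant under relabeling. By the Stone–Weierstrass theorem, it suffices to show that they separate triples $(X,a,b)$ and $(Y,a',b')$ that are not related by a relabeling. The polynomial $\mathtt m$ can then be approximated by a perceptron on a compact set.

Fix two such triples, and take the colors and the network $F$ of Section 3.2.

**Scales.** Let $J$ be the least positive integer with $2^J\ge\log n$. For $1\le j\le J$, put $\ell_j=2^j$ and $\Delta_j=2\ell_j^2\le8\log^2n$. "Scale $j$" refers to $\Delta_j$. For $0\le j\le J$, let $R_j$ be the canonical set of nodes of $V$ that are not repetitive at any scale above $j$. Thus $R_J=V$.

We use the following fact.

> **(R3)** Let $i>j$, let $v$ be crowded at scale $j$, and let $u\in B(v)$ at that scale. If $u$ is repetitive at scale $i$, then so is $v$.

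Indeed, at most $4\Delta_j$ nodes $x$ have $c(v,x)=c(v,u)$. So (R1) puts $v$ in the block of $u$ at scale $i$.

A block contains every diagonal color of its cluster. By (R3), a cluster at scale $j$ is therefore either contained in $R_j$ or disjoint from it. Call it a *main cluster* in the first case. The main clusters of all scales partition $V\setminus R_0$, and lying in the same main cluster is canonical. In each main cluster choose two blocks, including those that contain $a$ or $b$.

**A schedule of linear cost.** We build a schedule in rounds $j=J,\dots,1$. Before round $j$ we maintain two properties.

1. The schedule contains the chosen blocks of all main clusters at scales above $j$.
2. Any node of $R_j$ can be added to any continuation of the schedule, possibly together with one other node, at cost at most $\kappa_j$. Here $\kappa_J=\log n$, and $\kappa_j=O(j+1)$ for $j<J$.

For $j=J$, the second property holds with the constant polynomial.

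In round $j$, apply Proposition 3.6 with $\ell=\ell_j$, $R=R_j$, and $U$ the set of scheduled nodes. Its hypothesis holds by the first property and Proposition 3.4(3). Schedule the new nodes of $U'$, and the chosen blocks of the main clusters at scale $j$. There are at most $n/(2^{10}\Delta_j^4)$ such clusters, each contributing at most $8\Delta_j$ nodes. The round therefore costs at most $12n\kappa_j/2^j$.

To restore the second property, let $v\in R_{j-1}$ be unscheduled.

- If $v$ is not crowded at scale $j$, then $g_v$ is nonzero at no more than $2^{10}\Delta_j^4+2\ell_j^4$ nodes. So $v$ can be added at cost $O(j)$.
- If $v$ is crowded, then some $u\in B(v)$ is not crowded, because $v$ is not repetitive at scale $j$. By (R3), $u\in R_j$. Add $u$ as in the first case, unless it is already scheduled. Then add $v$ using $g_v\cdot[c(u,\cdot)=c(u,v)]$. By the definition of $B(v)$, this polynomial is nonzero at no more than $16\Delta_j^2+2\ell_j^4$ nodes. The cost is again $O(j)$.

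After round $1$, add all remaining nodes of $R_0$ at cost $\kappa_0=O(1)$ each. The total cost is
$$\frac{12n\log n}{2^J}+\sum_{j<J}O\Big(\frac{(j+1)\,n}{2^j}\Big)+O(n)=O(n).$$
The resulting schedule $u_1,\dots,u_p$ contains $R_0$ and all chosen blocks. In particular it contains $a$ and $b$.

**The layer.** Let $q$ be the polynomial given by Proposition 3.3. On the tensor of color indicators, define
$$P_{xy}=\sum_{\varphi}\ q\big(\varphi(u_1),\dots,\varphi(u_p)\big)\prod_{Q\text{ main}}T_Q(\varphi).$$
The sum runs over injective maps $\varphi$ from the scheduled nodes to the nodes of the graph with $\varphi(a)=x$ and $\varphi(b)=y$. Each $T_Q$ is applied to the restriction of $\varphi$ to the chosen blocks of $Q$. This is an equivariant polynomial of degree
$$O(n)+\sum_jO\Big(\frac n{\Delta_j^4}\,\Delta_j^3\log\Delta_j\Big)=O(n).$$

On $F(X)$ and $F(Y)$, every term of the sum is $0$ or $1$. The identity map shows that $P(F(X))_{ab}\ge1$. It remains to prove that $P(F(Y))_{a'b'}=0$.

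Suppose instead that some $\varphi$ into $V'$ contributes $1$. Then $\varphi$ preserves colors, and it extends over each main cluster from the chosen blocks. Define $\psi:V\to V'$ by these extensions on the main clusters, and by $\varphi$ on $R_0$. Then $\psi(a)=a'$ and $\psi(b)=b'$, and $\psi$ preserves colors within each main cluster.

For $x\in R_0$, put $\bar x=x$. For $x$ in a main cluster, let $\bar x$ be a node of its class in a chosen block; then $\psi(x)$ and $\varphi(\bar x)$ lie in the same class.

Suppose $x$ and $y$ do not share a main cluster. Then neither do $\varphi(\bar x)$ and $\varphi(\bar y)$. Applying Proposition 3.4(3) in both graphs gives
$$c(x,y)=c(\bar x,\bar y)=c\big(\varphi(\bar x),\varphi(\bar y)\big)=c\big(\psi(x),\psi(y)\big).$$

So $\psi$ preserves all colors. Colors determine equality of nodes and the input features. Hence $\psi$ is a relabeling that carries $(X,a,b)$ to $(Y,a',b')$, a contradiction. ∎

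## G Proofs of Theorem 2.2 and Proposition 2.4

**Upper bound in Theorem 2.2.** A pointwise polynomial is a composition of quadratic layers, and $\log^7n=O(n)$. So Theorem 2.3 shows that $\mathcal F_{2,D}$ is universal for some $D=O(n)$. We simulate one of its layers at order $k$.

Put $s=\lfloor k/2\rfloor\ge k/3$ and append a constant channel to the input. Using linear layers and pointwise products, form the tensor of order $2s$ whose channels at $(i_1,j_1,\dots,i_s,j_s)$ are all products of one input channel from each pair $(i_t,j_t)$.

Every monomial of degree at most $D$ in the input is a product of $\lceil D/s\rceil$ entries of this tensor. So the layer is a polynomial of that degree in the new tensor. Averaging this polynomial over $S_n$ makes it equivariant without changing the composed map. Finally, $\lceil D/s\rceil\le d$ whenever $kd\ge3D$.

**Lower bound in Theorem 2.2.** Cai, Fürer & Immerman (1992) constructed, for every $m$, two non-isomorphic node-colored graphs on $O(m)$ nodes that satisfy the same sentences of counting logic with $m$ variables. Take $m=k(d+1)$. If $kd\le cn$ for a small constant $c$, we can pad these graphs with isolated nodes to obtain inputs $X,Y$ on $n$ nodes, with the colors stored on the diagonal.

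The logical type of a tuple of at most $m$ nodes determines its equality pattern and the types of its subtuples. If the tuple has fewer than $m$ nodes, its type also determines the number of its one-node extensions of each type.

We claim that every channel of a network is a function of the type, the same function on $X$ and on $Y$. This holds for the input and is preserved by pointwise maps. A polynomial layer is a linear combination of symmetrized monomials. Each of these involves at most $k(d+1)$ node indices, including the output indices. Its value is thus a sum, over extensions of the output tuple, of a function of the type of the extension. This proves the claim.

Some nodes $a$ of $X$ and $a'$ of $Y$ have the same type, so every network agrees at $(a,a)$ and $(a',a')$. Now consider the map that fills every output entry with the Euclidean distance from the input to the orbit of $X$. It is continuous and equivariant, zero at $X$, and positive at $Y$. Hence it cannot be approximated. ∎

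**Proof of Proposition 2.4.** Put $q=p-1$. Take node sets $\mathbb Z_p$ and $\mathbb Z_q$, and let $a$ be one of the $n-p-q\ge1$ remaining nodes. Define
$$X^\theta_{ij}=X^\theta_{ji}=\cos\Big(\theta+\frac{2\pi i}p+\frac{2\pi j}q\Big)\qquad(i\in\mathbb Z_p,\ j\in\mathbb Z_q),$$
with all other entries zero.

For a layer $P$ of degree $d$, each channel of $P(X^\theta)_{aa}$ is a trigonometric polynomial in $\theta$ of degree at most $d$. Shifting $\theta$ by $2\pi/p$ or by $2\pi/q$ relabels the nodes and fixes $a$. Since $p$ and $q$ are coprime, the trigonometric polynomial has period $2\pi/(pq)$. It is therefore constant when $d<pq$.

The largest entry of $X^\theta$ is a continuous invariant function. It equals $1$ at $\theta=0$ and is smaller at $\theta=\pi/(pq)$. So the map that fills every output entry with this value cannot be approximated. ∎
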